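# QUADRATIC RIGIDITY OF STABLE FENCHEL DUALITY FOR DC OPTIMIZATION PROBLEMS WITH SUPERENTROPIC CONVEX PARTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the DC (difference of convex functions) problem $\inf_{x\in X}\{\phi(x)-f_2(x)-g_2(Ax)\}$ with real-valued continuous convex data on Banach spaces. Each way of writing $\phi=f_1+g_1\circ A$ with $f_1,g_1$ convex gives a Fenchel dual. We ask for which $\phi$ one of these duals is exact, whatever $f_2$ and $g_2$ are. We assume that $\phi$ is superentropic, a condition at infinity satisfied by all uniformly convex functions and by all functions comparable to $\|x\|^p$, $p>1$. If $A$ is the identity and $\dim X\ge2$, we prove that the worst duality gap, for the best splitting, is at least $1/24$ of the uniform distance from $\phi$ to the Hilbertian quadratic functions. The gap therefore vanishes exactly for these functions, and is unbounded if $X$ is not isomorphic to a Hilbert space. Entropies lie at the borderline of the assumption and violate the conclusion. The characterization of a vanishing gap extends to surjective operators of rank at least two. For a prescribed splitting with lower semicontinuous summands and compact domains in locally convex spaces, we characterize the absence of a gap by a Choquet simplex condition.

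**Key words.** stable Fenchel duality, DC programming, convex envelope, characterization of Hilbert spaces, Choquet simplex

**AMS subject classifications.** 90C26, 90C46, 46C15, 46A55

## 1. Introduction.

Let $A$ be a continuous linear operator between real spaces $X$ and $Y$, and let $f_1,f_2$ and $g_1,g_2$ be convex functions on $X$ and $Y$, respectively. For $p\in X^*$, Fang, Li, and Yang [6] attached to the DC problem

$$(P_p)\qquad \inf_{x\in X}\{f_1(x)-f_2(x)+g_1(Ax)-g_2(Ax)-\langle p,x\rangle\}$$

the Fenchel dual and the convexification dual

$$(D^F_p)\quad \sup_{y^*}\inf_{u^*,v^*}L_p(u^*,v^*,y^*),\qquad\qquad (D^C_p)\quad \inf_{u^*,v^*}\sup_{y^*}L_p(u^*,v^*,y^*).$$

Here $y^*\in Y^*$, $u^*\in\operatorname{dom}f_2^*$, $v^*\in\operatorname{dom}g_2^*$, and

$$L_p(u^*,v^*,y^*):=-f_1^*(p+u^*-A^*y^*)+f_2^*(u^*)-g_1^*(y^*+v^*)+g_2^*(v^*).$$

The second dual linearizes $f_2$ and $g_2$, as in [5], [17], and it is exact under the usual convex qualifications. The first one separates the two summands by a single multiplier, and it can have a gap even for very regular data. In [6] its exactness is characterized, for one problem at a time, by identities between intersections and sums of epigraphs. These identities do not say which convex parts admit a duality theorem valid for all concave parts. That is the question studied here.

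The objective of $(P_p)$ depends on $f_1$ and $g_1$ only through the convex part $\phi:=f_1+g_1\circ A$, whereas $(D_p^F)$ depends on how $\phi$ is split. For finite data and $A=\mathrm{Id}$, no single splitting works for all $f_2,g_2$ unless $\phi$ is affine (Remark 3.1). We therefore let the splitting depend on $f_2$ and $g_2$, and denote by $\operatorname{gap}(\phi,A)$ the worst duality gap that remains.

Our main result, Theorem 4.5, concerns a continuous convex function $\phi$ on a Banach space $X$ with $\dim X\geq2$. Assume that, for some $K>1$,

$$(SE)\qquad \frac{\phi(x)+\phi(y)-2\phi\left(\frac{x+y}2\right)}{\|y\|}\to+\infty\quad\text{as }\|y\|\to\infty,\text{ uniformly for }\|x\|\le\|y\|/K.$$

Let $\mathcal Q(X)$ consist of the sums of a squared equivalent Hilbert norm and a continuous affine function. Then

$$\inf_{q\in\mathcal Q(X)}\ \sup_{x\in X}|\phi(x)-q(x)|\ \le\ 24\operatorname{gap}(\phi,\mathrm{Id}).\tag{1.1}$$

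Conversely, for $\phi\in\mathcal Q(X)$ a suitable splitting always gives stable strong duality. No differentiability, strict convexity, or reflexivity is assumed, and the constant does not depend on the space. Condition $(SE)$ is sharp in the following sense: there are entropies with no gap for which the quotient in $(SE)$ is eventually larger than any prescribed constant. Under $(SE)$, Theorem 5.1 determines all $\phi$ with $\operatorname{gap}(\phi,A)=0$ for surjective $A$ of rank at least two.

The equality $\operatorname{gap}(\phi,\mathrm{Id})=0$ has appeared in other forms.

- For quadratic $\phi$ it amounts to the preservation of semiconcavity by convex envelopes [12] and to Ilmanen's insertion lemma [4], [7]. Laude, Themelis, and Patrinos [13] showed by examples that related Euclidean equivalences can fail for other reference functions.
- It is the analogue for functions of the notion of a generating set of Balashov and Polovinkin [2]. Criteria for such sets were given by Karasëv [11] and, in the smooth case, by Ivanov [10].
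- It follows from Loeper's form [14] of the Ma–Trudinger–Wang condition [16] for the cost $-\phi^*(a-b)$ (Proposition 3.4). That condition was tested on power costs by computation in [18], and was studied for nondegenerate $C^2$ costs in [15].

These works give examples and criteria. We know of no earlier result showing that the quadratic functions are the only solutions in a class defined by behavior at infinity alone, nor of an estimate like (1.1). Under $(SE)$ we obtain in particular a converse to Ilmanen's lemma and a Liouville theorem for Loeper's condition. The main new step is the scaling argument of Proposition 4.3, which uses no derivatives.

Section 2 fixes the notation, and section 3 expresses the gap through convex envelopes. Inequality (1.1) is proved in section 4, and general operators are treated in section 5. Section 6 returns to locally convex spaces and settles the case of a prescribed splitting with compact domains by means of the Choquet–Meyer theorem.

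## 2. Notation and preliminaries.

Up to the end of section 5, $X$ and $Y$ are real Banach spaces and $A:X\to Y$ is a surjective continuous linear operator. For standard convex analysis we refer to [19]. We write $\Gamma(X)$ for the set of real-valued continuous convex functions on $X$, and $r^+:=\max\{r,0\}$. Elements of $X^*$ are regarded as functions on $X$, and affine functions are understood to be continuous. A function $F$ is *supercoercive* if $F(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$. The set $\mathcal Q(X)$ is empty unless $X$ is isomorphic to a Hilbert space, and $\inf\emptyset=+\infty$.

Optimal values are denoted by $v(\cdot)$, and the index $p$ is dropped when $p=0$. For $f_2\in\Gamma(X)$ and $g_2\in\Gamma(Y)$, [6, Lemma 2.3] gives

$$v(D_p^F)=\sup_{y^*\in Y^*}\Big\{\inf_X(f_1-f_2-p+A^*y^*)+\inf_Y(g_1-g_2-y^*)\Big\}\le v(P_p).\tag{2.1}$$

If $f_1$ and $g_1$ are also finite and continuous, then $v(D_p^C)=v(P_p)$ by the Fenchel–Rockafellar theorem. Thus the gap of $(D^F_p)$ is also the gap between the two duals. Following [6], the *stable strong F-duality* holds if, for each $p\in X^*$, equality holds in (2.1) and the supremum is attained.

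The convex envelope of a continuous function $F:X\to\mathbb R$ is

$$\operatorname{co}F(x):=\inf\Big\{\sum\lambda_iF(x_i):x=\sum\lambda_ix_i\Big\},$$

the infimum being taken over finite convex combinations. Either $\operatorname{co}F\equiv-\infty$ or $\operatorname{co}F\in\Gamma(X)$. If $X=\mathbb R^n$ and $F$ is supercoercive, the infimum is attained [3]. For $\phi,k\in\Gamma(X)$ we put

$$S_\phi k:=\phi-\operatorname{co}(\phi-k),\quad\text{that is,}\quad S_\phi k(x)=\phi(x)+\sup\Big\{\sum\lambda_i(k-\phi)(x_i):x=\sum\lambda_ix_i\Big\}.\tag{2.2}$$

Clearly $S_\phi k\ge k$.

LEMMA 2.1. *Let $F\in\Gamma(X)$ and $x_0,d\in X$. If $F(x_0+td)=o(|t|)$ as $t\to\pm\infty$, then $F$ is constant on every line with direction $d$.*

*Proof.* For $x\in X$ and $t>1$,
$$F\big((1-\tfrac1t)x+\tfrac1t(x_0+td)\big)\le(1-\tfrac1t)F(x)+\tfrac1tF(x_0+td).$$
Letting $t\to\infty$ gives $F(x+d)\le F(x)$. The same holds for every real multiple of $d$. ∎

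The next lemma goes back to Hyers [9]. We write $\Delta_aF:=F(\cdot+a)-F$.

LEMMA 2.2. *Let $Z$ be a normed space and let $h:Z\to\mathbb R$ be bounded on bounded sets. Suppose that $|\Delta_a\Delta_b\Delta_ch|\le\delta$ for all $a,b,c\in Z$. Then there are a bounded linear form $L$ and a bounded symmetric bilinear form $B$ such that $|h(z)-h(0)-L(z)-\frac12B(z,z)|\le\delta$ for all $z\in Z$.*

*Proof.* By Hyers' theorem [8], if $|F(a+a')-F(a)-F(a')|\le\delta$ for all $a,a'$, then $\lim_n2^{-n}F(2^na)$ exists, is additive, and is within $\delta$ of $F$.

The symmetric function $c(a,b):=\Delta_a\Delta_bh(0)$ satisfies this hypothesis in each variable. Hence $B(a,b):=\lim_n2^{-n}c(2^na,b)$ is additive in each variable and $|B-c|\le\delta$. The biadditive function $B(a,b)-B(b,a)$ is bounded, so it vanishes. Now $F(z):=h(z)-h(0)-\frac12B(z,z)$ satisfies $F(a+b)-F(a)-F(b)=(c-B)(a,b)$, so $F$ is within $\delta$ of an additive function $L$. Since $B$ and $L$ are bounded on bounded sets, they are bilinear and linear, respectively. ∎

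## 3. The splitting condition $(SC)$ and stable strong dualities.

Let $\phi\in\Gamma(X)$. A *splitting* of $\phi$ is a pair $(f_1,g_1)\in\Gamma(X)\times\Gamma(Y)$ such that $\phi=f_1+g_1\circ A$.

DEFINITION 3.1.

(a) *The number $\operatorname{gap}(\phi,A)\in[0,+\infty]$ is the infimum of all $E\ge0$ with the following property: for all $f_2\in\Gamma(X)$ and $g_2\in\Gamma(Y)$, some splitting of $\phi$ satisfies $v(D^F)\ge v(P)-E$.*

(b) *The pair $(\phi,A)$ satisfies the splitting condition $(SC)$ if, for every $k\in\Gamma(Y)$ such that $S_\phi(k\circ A)$ is finite, there is $\sigma\in\Gamma(Y)$ with $S_\phi(k\circ A)=\sigma\circ A$.*

When $Y=X$ and $A=\mathrm{Id}$, we omit $A$. In that case $(SC)$ says that $S_\phi k$ is convex whenever it is finite.

*Remark 3.1.* The splitting must be allowed to vary. Let $A=\mathrm{Id}$ and fix $(f_1,g_1)$. For $(f_2,g_2)=(\phi,0)$ we have $v(P)=0$. By (2.1), $v(D^F)$ is then finite only if $g_1$ has an affine majorant, that is, only if $g_1$ is affine. The choice $(f_2,g_2)=(0,\phi)$ forces $f_1$ to be affine in the same way.

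LEMMA 3.2. *Let $\operatorname{gap}(\phi,A)<E<+\infty$, and let $k\in\Gamma(Y)$ be such that $S:=S_\phi(k\circ A)$ is finite. Then there is $g_1\in\Gamma(Y)$ with $S\le g_1\circ A\le S+E$.*

*Proof.* Take $g_2:=k$ and $f_2:=\operatorname{co}(\phi-k\circ A)$, so that $v(P)\ge0$. By (2.1), there are a splitting and $y^*\in Y^*$ such that
$$a:=\inf(f_1-f_2+A^*y^*)\quad\text{and}\quad b:=\inf(g_1-k-y^*)$$
are finite and $a+b\ge-E$. Replace $(f_1,g_1)$ by the splitting $(f_1+A^*y^*+b,\ g_1-y^*-b)$. Then $g_1\ge k$ and $f_1\ge f_2-E$. The first inequality shows that $f_1$ is a convex minorant of $\phi-k\circ A$, so $f_1\le f_2$. Since $g_1\circ A-S=f_2-f_1$, the assertion follows. ∎

THEOREM 3.3. *The following statements are equivalent.*

(i) $\operatorname{gap}(\phi,A)=0$.

(ii) *The pair $(\phi,A)$ satisfies $(SC)$.*

(iii) *For each $g_2\in\Gamma(Y)$ there is a splitting of $\phi$ for which the stable strong F-duality holds for every $f_2\in\Gamma(X)$.*

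*Proof.* (i)$\Rightarrow$(ii). Let $E\downarrow0$ in Lemma 3.2. Since $A$ is onto, the functions $g_1$ converge uniformly, and their limit is the required $\sigma$.

(ii)$\Rightarrow$(iii). Whenever $v(P_p)$ is finite, $f_2+p+v(P_p)$ is a convex minorant of $\phi-g_2\circ A$. Hence, if $\operatorname{co}(\phi-g_2\circ A)\equiv-\infty$, all the values are $-\infty$ and the splitting $(\phi,0)$ will do.

Otherwise, put $f_1:=\operatorname{co}(\phi-g_2\circ A)$, and let $g_1\circ A=S_\phi(g_2\circ A)$ with $g_1\in\Gamma(Y)$. Then $g_1\ge g_2$ and $f_1-f_2-p\ge v(P_p)$. So $y^*=0$ attains the value $v(P_p)$ in (2.1).

(iii)$\Rightarrow$(i) is immediate. ∎

*Example 3.1.* Let $\phi\in\mathcal Q(X)$, with Hilbert norm $|\cdot|$. By (2.2),
$$S_\phi k(x)=\sup\Big\{\sum\lambda_i\big(k(x+d_i)-|d_i|^2\big):\sum\lambda_id_i=0\Big\}.$$
This is a supremum of convex functions of $x$, so $\phi$ satisfies $(SC)$. The argument is well known; compare [4], [12].

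Further examples come from Loeper's condition. Let $\phi\in\Gamma(\mathbb R^n)$ be differentiable and supercoercive, and put $D_x:=\phi-\phi(x)-\langle\nabla\phi(x),\cdot-x\rangle$. For the cost $-\phi^*(a-b)$, Loeper's condition [14] reads

$$(L)\qquad x\mapsto D_x^*(w)=\phi^*(\nabla\phi(x)+w)-\phi^*(\nabla\phi(x))\ \text{ is quasiconvex for each }w\in\mathbb R^n.$$

The next proposition is a version of the passage from local to global supports in [14].

PROPOSITION 3.4. *If $\phi\in\Gamma(\mathbb R^n)$ is differentiable and supercoercive and satisfies $(L)$, then it satisfies $(SC)$.*

*Proof.* By (2.2), $S_\phi k$ is the supremum of $S_\phi k'$ over the finite maxima $k'$ of affine minorants of $k$. We may thus assume that $k$ is such a maximum. Then $F:=\phi-k$ is supercoercive.

Fix $x$. Write $x=\sum\lambda_ix_i$ with $\lambda_i>0$ and $\operatorname{co}F(x)=\sum\lambda_iF(x_i)$, and let $m$ be an affine function supporting $\operatorname{co}F$ at $x$. Then $F(x_i)=m(x_i)$ for each $i$. Let $\ell_i$ be a piece of $k$ that is active at $x_i$. The function $\phi-\ell_i-m$ is nonnegative and vanishes at $x_i$, so it equals $D_{x_i}$. Hence $\operatorname{co}F-m\le D_{x_i}$, and by $(L)$,
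$$D_x^*\le\max_iD_{x_i}^*\le(\operatorname{co}F-m)^*.$$
It follows that $D_x\ge\operatorname{co}F-m$, that is, $S_\phi k\ge\phi-D_x-m$. The right-hand side is affine, and equality holds at $x$. Since $x$ is arbitrary, $S_\phi k$ is convex. ∎

*Example 3.2.* (a) Define the entropy $\phi$ on $\mathbb R^n$ by
$$\phi(x):=\sum_i\Big(x_i\operatorname{arsinh}x_i-\sqrt{1+x_i^2}\Big),\qquad\text{so that}\quad \phi^*(z)=\sum_i\cosh z_i .$$
Then $D_x^*(w)=\sum_i\big(x_i\sinh w_i+\sqrt{1+x_i^2}\,(\cosh w_i-1)\big)$ is convex in $x$. Hence $\operatorname{gap}(\phi)=0$, and by scaling $\operatorname{gap}(N\phi)=0$ for all $N>0$.

(b) For $\phi(x)=x^4$ on $\mathbb R$, the function in $(L)$ is monotone. Hence $\operatorname{gap}(\phi)=0$.

## 4. The condition $(SE)$ and the size of the duality gap.

In this section $Y=X$ and $A=\mathrm{Id}$. Put $\Theta(x,y):=\phi(x)+\phi(y)-2\phi(\frac{x+y}2)$.

DEFINITION 4.1. *A function $\phi\in\Gamma(X)$ is superentropic, or satisfies $(SE)$, if there is $K>1$ such that*
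$$\inf\{\Theta(x,y):\|x\|\le\|y\|/K\}\,/\,\|y\|\to+\infty\quad\text{as }\|y\|\to\infty.$$

For $z\in\partial\phi(x)$, the subgradient inequality at the midpoint gives

$$\phi(y)-\phi(x)-z(y-x)\ge\Theta(x,y).\tag{4.1}$$

Taking $x=0$, we see that superentropic functions are supercoercive.

*Example 4.1.* Each of the following conditions implies $(SE)$.

(a) $\delta:=\inf\{\Theta(x,y):\|x-y\|=1\}>0$, as is the case when $\phi$ is uniformly convex. Indeed, summing second differences along a line gives $\Theta(x,y)\ge\delta\lfloor\|x-y\|\rfloor^2$.

(b) $c\|x\|^p-C\le\phi(x)\le C(1+\|x\|^p)$ for all $x$, where $p>1$ and $c,C>0$. To see this, let $R:=\|y\|$ be large and $z\in\partial\phi(y/2)$. The lower bound on $\phi$ gives $\|z\|\ge c_1R^{p-1}$, and the upper bound then gives $\phi^*(z)\ge c_2R^p$. Therefore
$$\Theta(0,y)\ge\phi(0)+z(y/2)-\phi(y/2)=\phi(0)+\phi^*(z)\ge c_3R^p.$$
On the ball of radius $R$, $\phi$ has a Lipschitz constant $O(R^{p-1})$. Hence $|\Theta(x,y)-\Theta(0,y)|\le c_4R^p/K$ for $\|x\|\le R/K$, and it suffices to take $K$ large.

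(c) $\phi=\eta(\|\cdot\|)$, where $\eta$ is convex, nondecreasing, and $C^2$ for large $t$, with $t\eta''(t)\to\infty$. Here $\Theta(x,y)\ge(R/4)^2\min_{[R/2,R]}\eta''$ for $\|y\|=R$ large and $\|x\|\le R/2$. An instance is $\eta(t)=t\log^{1+\varepsilon}(1+t)$ with $\varepsilon>0$.

The proof of (1.1) uses $S_\phi k$ only when $k$ is the positive part of an affine function. By a *decomposition* of $x$ we mean a triple $(\lambda,y,y')$ with $\lambda\in[0,1]$ and $x=\lambda y+(1-\lambda)y'$. We call $y$ its *first point*, and
$$J:=\lambda\phi(y)+(1-\lambda)\phi(y')-\phi(x)\ge0$$
its *cost*. Let $\phi$ be supercoercive, let $\ell$ be affine, and let $s>0$. Since $\phi-s\ell^+$ is the minimum of two convex functions,

$$N_s(\ell,x):=\tfrac1sS_\phi(s\ell^+)(x)=\sup\{\lambda\ell(y)-J/s\}<+\infty,\tag{4.2}$$

where the supremum is over all decompositions of $x$. We call $\lambda\ell(y)-J/s$ the *value* of the decomposition. By (4.2), $N_s(\ell,x)$ is nondecreasing in $s$ and convex in $\ell$, and for constants $c\ge0$,

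$$N_s(\ell,x)\ge\ell^+(x),\qquad N_s(\ell,x)-c\le N_s(\ell-c,x)\le N_s(\ell,x).\tag{4.3}$$

Since $\ell^+=\ell+(-\ell)^+$, we have

$$N_s(\ell,x)=\ell(x)+N_s(-\ell,x).\tag{4.4}$$

Finally, $\phi-sN_s(\ell,\cdot)$ is convex. Thus, for every decomposition of $x$,

$$\lambda N_s(\ell,y)+(1-\lambda)N_s(\ell,y')\le N_s(\ell,x)+J/s.\tag{4.5}$$

Condition $(SE)$ confines the relevant decompositions to the shell
$$\Sigma(x):=\{y\in X:\|x\|/K\le\|y\|\le K\|x\|\}.$$

LEMMA 4.2. *Let $\phi$ satisfy $(SE)$. For each $s>0$ there is $r(s)$ with the following property. If $\|x\|\ge r(s)$ and $\ell(y)\le2\max\{\|x\|,\|y\|\}$ for all $y\in X$, then every decomposition of $x$ with positive value in* (4.2) *has its first point in $\Sigma(x)$.*

*Proof.* Take $z\in\partial\phi(x)$ and put $D:=\phi-\phi(x)-z(\cdot-x)\ge0$. By (4.1),
$$J=\lambda D(y)+(1-\lambda)D(y')\ge\lambda\Theta(x,y).$$
By $(SE)$ and the symmetry of $\Theta$, if $\|x\|$ is large enough and $y\notin\Sigma(x)$, then $\Theta(x,y)\ge2s\max\{\|x\|,\|y\|\}$. In that case $\lambda\ell(y)-J/s\le0$. ∎

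We now come to the main step. It shows that if all the functions $S_\phi\ell^+$ are close to convex functions, then they are close to functions of one variable.

PROPOSITION 4.3. *Let $\phi$ satisfy $(SE)$ and let $0\le E<+\infty$. Suppose that for each affine $\ell$ there is $G_\ell\in\Gamma(X)$ with*

$$S_\phi\ell^+\le G_\ell\le S_\phi\ell^++E.\tag{4.6}$$

*Then, for each $w\in X^*\setminus\{0\}$, the function $G_w$ is constant on the cosets of $\ker w$.*

*Proof.* By (4.6), for $s\ge1$ the function $N_s(\ell,\cdot)$ satisfies the convexity inequality up to the additive error $E$. We refer to this as approximate convexity.

Fix $w\in X^*$ and $e\in X$ with $\|w\|=\|e\|=1$ and $w(e)=0$. By Lemma 4.2, $0\le N_s(w,te)\le Kt$ for $t\ge r(s)$. Since $G_{sw}$ is convex, the limit
$$\beta_s:=\lim_{t\to+\infty}N_s(w,te)/t\in[0,K]$$
exists. It is nondecreasing in $s$, and by (4.4) it does not change when $w$ is replaced by $-w$. Let $\beta:=\sup_s\beta_s$. By Lemma 2.1, it suffices to prove that $\beta=0$ for all such $w$ and $e$.

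Suppose that $\beta>0$, and set
$$\gamma:=\frac{\beta}{2K^2}<1,\qquad\kappa:=\frac{\gamma\beta}{16K}.$$
Fix $0<\varepsilon<\min\{\beta/8,\kappa/3\}$, and choose $s_0\ge1$ with $\beta_{s_0}>\beta-\varepsilon$. We shall prove that

$$N_{s_0}\big(w-\kappa t,\tfrac14te\big)\le\tfrac14(\beta+2\varepsilon)t-\tfrac34\kappa t+o(t)\quad\text{as }t\to+\infty.\tag{4.7}$$

This leads to a contradiction as follows. Inequality (4.7) holds for $-w$ as well. By convexity in $\ell$ and by (4.4), at $x=\frac14te$ we have
$$2N_{s_0}(w,x)\le N_{s_0}(w-\kappa t,x)+N_{s_0}(w+\kappa t,x)=N_{s_0}(w-\kappa t,x)+\kappa t+N_{s_0}(-w-\kappa t,x).$$
Dividing by $t$ and passing to the limit, we get $\frac12(\beta-\varepsilon)\le\frac12(\beta+2\varepsilon)-\frac12\kappa$. Thus $\kappa\le3\varepsilon$, contrary to the choice of $\varepsilon$.

It remains to prove (4.7). Fix an integer $m\ge K/\varepsilon$. Below, $s$ belongs to the finite set $\{2^js_0:0\le j\le m\}$ and $t$ is sufficiently large. All constants are independent of $t$.

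*Step 1. A nearly optimal decomposition of small cost.* Put $\ell_t:=w-\beta t/2$. The numbers $N_{2^js_0}(\ell_t,te)$, $0\le j\le m$, are nondecreasing in $j$ and lie in $[0,Kt]$. Hence there is $s=2^js_0$ with $j<m$ such that
$$N_{2s}(\ell_t,te)-N_s(\ell_t,te)\le\varepsilon t.$$
Choose a decomposition $(\lambda,y,y')$ of $te$, of cost $J$, such that

$$\lambda\ell_t(y)-J/s\ge N_s(\ell_t,te)-1.\tag{4.8}$$

Using the same decomposition in (4.2) for $2s$, we obtain $N_{2s}(\ell_t,te)\ge N_s(\ell_t,te)-1+J/(2s)$. Thus

$$J/s\le2\varepsilon t+2.\tag{4.9}$$

By (4.3), $N_s(\ell_t,te)\ge N_{s_0}(w,te)-\beta t/2\ge3\beta t/8$. So the left-hand side of (4.8) is at least $\beta t/4$. Lemma 4.2 and the inequality $\ell_t\le\|\cdot\|$ now give

$$t/K\le\|y\|\le Kt,\qquad\lambda\|y\|\ge\beta t/4,\qquad\lambda\ge\beta/(4K).\tag{4.10}$$

By (4.5) and (4.8), $\lambda N_s(\ell_t,y)\le N_s(\ell_t,te)+J/s\le\lambda\ell_t(y)+1$. In view of (4.4), this yields

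$$N_s(-\ell_t,y)\le1/\lambda\le4K/\beta.\tag{4.11}$$

*Step 2. Moving $y$ toward the origin.* Let $u\in X^*$ with $\|u\|\le\gamma$. Points of $\Sigma(y)$ have norm at most $K^2t$, so
$$u-w\le\beta t/2-w=-\ell_t\quad\text{on }\Sigma(y).$$
By Lemma 4.2 at $y$ and by (4.11), $N_s(u-w,y)\le4K/\beta$. At the origin, (4.2) gives
$$N_s(u-w,0)\le\phi(0)/s+\sup_X(2\|\cdot\|-\phi/s)<+\infty .$$
By approximate convexity, there is thus a constant $C$ such that

$$N_s(u-w,\tau y)\le C\qquad\text{whenever }0\le\tau\le1\text{ and }\|u\|\le\gamma.\tag{4.12}$$

Put $\theta:=1-\frac14(1-\lambda)\in[\frac34,1]$ and $x':=\frac{\lambda}{4\theta}y$. Then $x'\in[0,y]$ and, by (4.10),

$$\tfrac14te=\theta x'+(1-\theta)y',\qquad\|x'\|\ge\beta t/16.\tag{4.13}$$

In particular $\kappa t\le\gamma\|x'\|/K$, so Lemma 4.2 applies to $\ell=\kappa t-w$ at $x'$. Consider a decomposition of $x'$ with positive value for this $\ell$, and let $a$ be its first point. Then $a\in\Sigma(x')$, whence $\gamma\|a\|\ge\kappa t$. Choose $u\in X^*$ with $\|u\|=\gamma$ and $u(a)=\gamma\|a\|$. Then $\kappa t-w(a)\le(u-w)(a)$, so by (4.12) the value of the decomposition is at most $C$. Therefore $N_s(\kappa t-w,x')\le C$. By (4.4),

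$$N_s(w-\kappa t,x')\le w(x')-\kappa t+C.\tag{4.14}$$

*Step 3. Conclusion.* We apply approximate convexity to (4.13), and then use (4.14), (4.3), and (4.5):

$$\begin{aligned}
N_s\big(w-\kappa t,\tfrac14te\big)&\le\theta\big(w(x')-\kappa t\big)+(1-\theta)N_s(w,y')+C+E\\
&\le\tfrac14\big[\lambda N_s(w,y)+(1-\lambda)N_s(w,y')\big]-\tfrac34\kappa t+C+E\\
&\le\tfrac14\big[N_s(w,te)+J/s\big]-\tfrac34\kappa t+C+E.
\end{aligned}$$

Since $N_s(w,te)\le\beta t+o(t)$ and $N_{s_0}\le N_s$, inequality (4.7) follows from (4.9). ∎

The second step does not need $(SE)$.

PROPOSITION 4.4. *Let $\dim X\ge2$, let $\phi\in\Gamma(X)$ be supercoercive, and let $0\le E<+\infty$. Suppose that for each $w\in X^*\setminus\{0\}$ there is $\sigma:\mathbb R\to\mathbb R$ with $S_\phi w^+\le\sigma\circ w\le S_\phi w^++E$. Then there is $q\in\mathcal Q(X)$ such that $|\phi-q|\le24E$ on $X$.*

*Proof.* Let $h:=\phi^*$. Since $\phi$ is supercoercive, $h$ is bounded on bounded sets. Since $\phi$ is bounded near $0$, there are $c,C>0$ with

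$$h(z)\ge c\|z\|-C\quad\text{for all }z\in X^*.\tag{4.15}$$

*Step 1. The marginals of $\phi$.* Fix $w\ne0$. For $z\in X^*$ define
$$\psi_z(r):=\inf\{\phi(x)-z(x):w(x)=r\}.$$
This is a finite supercoercive convex function of $r\in\mathbb R$. It is concave in $z$, and $\psi_z^*(s)=h(z+sw)$.

For $s>0$, the hypothesis applied to $sw$ gives a function $\sigma_s$ such that
$$0\le\operatorname{co}(\phi-z-sw^+)-(\phi-z-\sigma_s\circ w)\le E\quad\text{for all }z\in X^*.$$
Taking the infimum over $\{w=r\}$ commutes with taking convex envelopes. Hence, with $F_{z,s}(r):=\psi_z(r)-sr^+$,

$$0\le\operatorname{co}F_{z,s}-(\psi_z-\sigma_s)\le E.\tag{4.16}$$

Fix $z$ and $R>0$. If $F_{z,s}$ agrees with its envelope at some $r\in[-R,R]$, then $2F_{z,s}(r)\le F_{z,s}(r-2R)+F_{z,s}(r+2R)$. This implies
$$sR\le\psi_z(r-2R)+\psi_z(r+2R)-2\psi_z(r),$$
which is impossible for large $s$. So for large $s$, the envelope is strictly below $F_{z,s}$ on $[-R,R]$, and is therefore affine there.

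Comparing (4.16) for $z$ and for $0$, we find that $\psi_z-\psi_0$ is within $E$ of an affine function on $[-R,R]$. The coefficients of these affine functions stay bounded as $R\to\infty$. Thus there are numbers $\Lambda_w(z)$ and $b(z)$ such that

$$|\psi_z(r)-\psi_0(r)+\Lambda_w(z)r+b(z)|\le E\quad\text{for all }r\in\mathbb R.\tag{4.17}$$

The number $\Lambda_w(z)$ is the limit of $(\psi_0(r)-\psi_z(r))/r$ both as $r\to+\infty$ and as $r\to-\infty$. Hence $\Lambda_w$ is both convex and concave. Moreover, $\Lambda_w(0)=0$ and $\Lambda_w(w)=1$. So $\Lambda_w$ is a nonzero linear form on $X^*$.

Taking conjugates in (4.17) gives
$$\big|h(z+sw)-h\big((s+\Lambda_w(z))w\big)-b(z)\big|\le E\quad\text{for all }z\in X^*,\ s\in\mathbb R.$$
Consequently,

$$\|\Delta_u\Delta_{sw}h\|_\infty\le4E\quad\text{for all }u\in\ker\Lambda_w\text{ and }s\in\mathbb R.\tag{4.18}$$

*Step 2. Third differences of $h$.* We use the inequalities
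$$\|\Delta_{a+a'}F\|_\infty\le\|\Delta_aF\|_\infty+\|\Delta_{a'}F\|_\infty,\qquad\|\Delta_aF\|_\infty\le2\|F\|_\infty.$$
Since $\dim X\ge2$, there is a nonzero $w'\in\ker\Lambda_w$. Put $d:=w+w'$, and choose a nonzero $d'\in\operatorname{span}\{w,w'\}$ with $\Lambda_d(d')=0$. Note that $\Lambda_w(d)=1$.

We claim that $\Lambda_w(d')\ne0$. Otherwise $d'$ is a multiple of $w'$, so that $w'\in\ker\Lambda_w\cap\ker\Lambda_d$. Since $tw'=td-tw$, (4.18) for $d$ and for $w$ then gives $\|\Delta_{tw'}\Delta_{tw'}h\|_\infty\le8E$ for all $t$. Thus $h(tw')+h(-tw')$ is bounded in $t$, contrary to (4.15).

Any $a,a'\in X^*$ can therefore be written as $a=\alpha d+u$ and $a'=\alpha'd'+u'$ with $u,u'\in\ker\Lambda_w$. By (4.18) for $w$ and for $d$,
$$\|\Delta_a\Delta_{a'}\Delta_wh\|_\infty\le\|\Delta_u\Delta_{a'}\Delta_wh\|_\infty+\|\Delta_{\alpha d}\Delta_{u'}\Delta_wh\|_\infty+\|\Delta_{\alpha d}\Delta_{\alpha'd'}\Delta_wh\|_\infty\le24E.$$

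*Step 3. Conclusion.* Since $w$ is arbitrary, Lemma 2.2 provides $P(z)=h(0)+L(z)+\frac12B(z,z)$ with $|h-P|\le24E$. By (4.15),
$$B(z,z)=P(z)+P(-z)-2P(0)\ge2c\|z\|-C'.$$
By homogeneity, $B(z,z)\ge c'\|z\|^2$ for some $c'>0$. Thus $B$ defines an equivalent Hilbert norm on $X^*$. It follows that $X$ is reflexive and that $q:=P^*$ belongs to $\mathcal Q(X)$. As $\phi=h^*$, we obtain $|\phi-q|\le24E$. ∎

THEOREM 4.5. *Let $X$ be a Banach space with $\dim X\ge2$, and let $\phi\in\Gamma(X)$ satisfy $(SE)$. Then*
$$\inf_{q\in\mathcal Q(X)}\ \sup_{x\in X}|\phi(x)-q(x)|\le24\operatorname{gap}(\phi).$$
*In particular, $\operatorname{gap}(\phi)=+\infty$ if $X$ is not isomorphic to a Hilbert space. Moreover, $\operatorname{gap}(\phi)=0$ if and only if $\phi\in\mathcal Q(X)$.*

*Proof.* Let $\operatorname{gap}(\phi)<E<+\infty$. Lemma 3.2 gives (4.6), and Propositions 4.3 and 4.4 give $q\in\mathcal Q(X)$ with $|\phi-q|\le24E$. This proves the inequality. If $\operatorname{gap}(\phi)=0$, then (4.6) holds with $E=0$ by Theorem 3.3, so $\phi=q$. The converse follows from Example 3.1 and Theorem 3.3. ∎

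For instance, $\operatorname{gap}(\|\cdot\|^p)=+\infty$ for $1<p\ne2$ on every Banach space of dimension at least two. For $p=2$, homogeneity shows that the gap is $0$ if the norm is a Hilbert norm and $+\infty$ otherwise.

*Remark 4.1.* (a) Example 3.2(b) shows that the assumption $\dim X\ge2$ is needed.

(b) The infinite limit in $(SE)$ cannot be replaced by any finite lower bound. Let $\phi$ be the entropy of Example 3.2(a), and give $\mathbb R^n$ the maximum norm. Each summand of $\phi$ has second derivative $(1+x_i^2)^{-1/2}$. Looking at a largest coordinate of $y$, we get
$$\Theta(x,y)\ge\frac{\|y\|^2}{16\sqrt{1+\|y\|^2}}\qquad\text{for }\|x\|\le\|y\|/2.$$
So for $N\phi$ and $K=2$, the quotient in $(SE)$ has lower limit at least $N/16$. Yet $\operatorname{gap}(N\phi)=0$, and $N\phi$ is at infinite distance from $\mathcal Q(\mathbb R^n)$.

(c) We do not know whether $(SE)$ can be weakened to $\phi(x)/(\|x\|\log\|x\|)\to+\infty$.

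The theorem has the following consequences outside duality theory.

COROLLARY 4.6. *Let $\dim X\ge2$ and let $\phi\in\Gamma(X)$ satisfy $(SE)$. Then the following statements are equivalent.*

(i) $\phi\in\mathcal Q(X)$.

(ii) *If $\phi-F\in\Gamma(X)$ and $\operatorname{co}F$ is finite, then $\phi-\operatorname{co}F$ is convex.*

(iii) *If $U\le V$ with $\phi+U\in\Gamma(X)$ and $\phi-V\in\Gamma(X)$, then there is $W$ with $U\le W\le V$ and $\phi\pm W\in\Gamma(X)$.*

*Proof.* Statement (ii) is $(SC)$, so it is equivalent to (i) by Theorems 3.3 and 4.5.

Put $g_2=\phi+U$ and $f_2=\phi-V$. Then (iii) says that, whenever $f_2+g_2\le2\phi$, the function $2\phi$ has a splitting with $f_1\ge f_2$ and $g_1\ge g_2$. Under (i), such a splitting is constructed in the proof of Theorem 3.3. Conversely, if (iii) holds and $v(P)$ is finite, apply it to $f_2+v(P)$ and $g_2$. This shows that $\operatorname{gap}(2\phi)=0$, and (i) follows from Theorem 4.5. ∎

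COROLLARY 4.7. *Let $n\ge2$. If $\phi\in\Gamma(\mathbb R^n)$ is differentiable and satisfies $(SE)$ and $(L)$, then $\phi\in\mathcal Q(\mathbb R^n)$.*

*Proof.* Combine Proposition 3.4 with Theorems 3.3 and 4.5. ∎

## 5. Stable strong dualities for surjective operators.

For a general operator, the convex part must be quadratic only along a complement of the kernel. The existence of such a complement is part of the conclusion.

THEOREM 5.1. *Let $A:X\to Y$ be a surjective continuous linear operator between Banach spaces with $\dim Y\ge2$, and let $\phi\in\Gamma(X)$ satisfy $(SE)$. Then the following statements are equivalent.*

(i) $\operatorname{gap}(\phi,A)=0$.

(ii) *For each $g_2\in\Gamma(Y)$ there is a splitting of $\phi$ for which the stable strong F-duality holds for every $f_2\in\Gamma(X)$.*

(iii) *There are a closed subspace $X_1$ with $X=X_1\oplus\ker A$, a function $q\in\mathcal Q(Y)$, and a function $\rho\in\Gamma(X)$ constant on the cosets of $X_1$, such that $\phi=q\circ A+\rho$.*

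*Proof.* By Theorem 3.3, each of (i) and (ii) is equivalent to $(SC)$ for $(\phi,A)$.

We first record a formula. Suppose that $\phi=\psi\circ A+\rho$, where $\psi\in\Gamma(Y)$ and $X_1,\rho$ are as in (iii). For $k\in\Gamma(Y)$,
$$\operatorname{co}(\phi-k\circ A)=\operatorname{co}(\psi-k)\circ A+\rho .$$
Indeed, "$\ge$" follows from convexity, and "$\le$" follows by using convex combinations inside cosets of $X_1$. Hence

$$S_\phi(k\circ A)=(S_\psi k)\circ A.\tag{5.1}$$

Together with Example 3.1, this shows that (iii) implies $(SC)$.

Conversely, assume $(SC)$, and let $\psi(y):=\inf\{\phi(x):Ax=y\}$. Since $\phi$ is bounded below and $A$ is open, $\psi\in\Gamma(Y)$. Put $\rho:=\phi-\psi\circ A\ge0$. By $(SC)$, $\phi-\operatorname{co}\rho=\sigma\circ A$ for some $\sigma\ge\psi$. Since $\operatorname{co}\rho\ge0$, we also have $\sigma\circ A\le\phi$, that is, $\sigma\le\psi$. Thus $\rho=\operatorname{co}\rho$ is convex.

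The closed convex set $Z:=\{\rho\le1\}$ is mapped onto $Y$ by $A$. Since $\phi$ is supercoercive, $Z\cap\ker A$ lies in a ball of some radius $M$ about $0$. For each $y\in Y$ choose $x_y\in Z$ with $Ax_y=y$. For $t,t'>0$, the point $(t'x_{ty}+tx_{-t'y})/(t+t')$ belongs to $Z\cap\ker A$. Therefore
$$\Big\|\frac{x_{ty}}t+\frac{x_{-t'y}}{t'}\Big\|\le M\Big(\frac1t+\frac1{t'}\Big).$$
By completeness, $x_{ty}/t\to d$ and $x_{-ty}/t\to-d$ as $t\to+\infty$, for some $d$ with $Ad=y$. Both $d$ and $-d$ are then recession directions of $Z$.

It follows that the closed subspace $X_1:=\{d\in X:Z+\mathbb Rd=Z\}$ is mapped onto $Y$. It meets $\ker A$ only in $0$, because $Z\cap\ker A$ is nonempty and bounded. So $X=X_1\oplus\ker A$. By Lemma 2.1, $\rho$ is constant on the cosets of $X_1$.

Let $T:Y\to X_1$ be the inverse of $A|_{X_1}$, which is bounded. Then $\psi=\phi\circ T-\rho(0)$, so $\psi$ satisfies $(SE)$ with constant $K\|A\|\|T\|$. By (5.1), $\psi$ satisfies $(SC)$. Theorems 3.3 and 4.5 now give $\psi\in\mathcal Q(Y)$. ∎

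If duality is required for all operators of rank one, then supercoercivity can replace $(SE)$.

COROLLARY 5.2. *Let $\dim X\ge2$ and let $\phi\in\Gamma(X)$ be supercoercive. Then $\operatorname{gap}(\phi,w)=0$ for every $w\in X^*\setminus\{0\}$ if and only if $\phi\in\mathcal Q(X)$.*

*Proof.* If these gaps vanish, then by $(SC)$ each $S_\phi w^+$ is a function of $w$, and Proposition 4.4 applies with $E=0$. For the converse, use (5.1) and Example 3.1, taking for $X_1$ the orthogonal complement of $\ker w$. ∎

## 6. Prescribed splittings and Choquet simplices.

Now let $X$ and $Y$ be locally convex Hausdorff spaces, and let $A$ be any continuous linear operator. Let $f_1$ and $g_1$ be proper lower semicontinuous (lsc) convex functions with compact domains. Put
$$C:=A(\operatorname{dom}f_1),\qquad D:=\operatorname{dom}g_1,\qquad\Omega:=C\cap D,$$
and assume that $\Omega\ne\emptyset$. For $u\in X^*$ let $\psi_u(y):=\inf\{f_1(x)-u(x):Ax=y\}$.

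Given $f_2\in\Gamma(X)$ and $g_2\in\Gamma(Y)$, put
$$F(y):=\inf\{f_1(x)-f_2(x):Ax=y\},\qquad G:=g_1-g_2.$$
These functions are lsc, with domains $C$ and $D$. By the minimax theorem, convex lsc problems with compact domains have no Fenchel duality gap. Together with (2.1), this gives

$$v(D^C)=v(P)=\min(F+G),\qquad v(D^F)=\min(F^{**}+G^{**}).\tag{6.1}$$

For a compact convex set $Z\subseteq Y$, let $M_y(Z)$ be the weak$^*$-compact set of Radon probability measures on $Z$ with barycenter $y$. We use the following facts from [1, Chapters I and II].

- Finitely supported measures are dense in $M_y(Z)$. If $y$ lies in a closed face of $Z$, then all members of $M_y(Z)$ are carried by that face.
- If $F$ is lsc with domain $Z$, then $F^{**}(y)=\min\{\mu(F):\mu\in M_y(Z)\}$ for $y\in Z$.
- Write $\nu\preceq\mu$ if $\nu(k)\le\mu(k)$ for all $k\in\Gamma(Y)$. This is a partial order, and the inequality extends to all real-valued lower or upper semicontinuous convex functions on $Z$.
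- (Choquet–Meyer) $Z$ is a Choquet simplex if and only if each $M_y(Z)$, $y\in Z$, has a greatest element $\mu_y$.

When $A=\mathrm{Id}$ and $f_1=g_1$ is an indicator function, the next theorem is a restatement of the Choquet–Meyer theorem.

THEOREM 6.1. *Under the assumptions of this section, $v(D^F)=v(D^C)$ for all $f_2\in\Gamma(X)$ and $g_2\in\Gamma(Y)$ if and only if*

(a) *$\Omega$ is a face of both $C$ and $D$;*

(b) *$\Omega$ is a Choquet simplex;*

(c) *$g_1$ and all the functions $\psi_u$, $u\in X^*$, are both convex and concave on $\Omega$.*

*Proof.* Assume (a)–(c). Then $G$ and $F=\inf_{u\in\operatorname{dom}f_2^*}(\psi_u+f_2^*(u))$ are concave and lsc on $\Omega$. For $y\in\Omega$, (a) gives $M_y(C)=M_y(D)=M_y(\Omega)$. Therefore
$$F^{**}(y)+G^{**}(y)=\mu_y(F)+\mu_y(G)\ge\min(F+G),$$
and (6.1) shows that the two duals have the same value.

Conversely, assume that the two values always agree. Fix $y\in\Omega$, $u\in X^*$, and $k,k'\in\Gamma(Y)$. For $n\in\mathbb N$ put
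$$F_n:=\psi_u-nk,\qquad G_n:=g_1-nk'.$$
Apply (6.1) to $f_2=u+nk\circ A$ and $g_2=nk'+y^*$ for all $y^*\in Y^*$. This yields $(F_n+G_n)^{**}=F_n^{**}+G_n^{**}$. Hence some $\mu_n\in M_y(\Omega)$ minimizes $\mu(F_n)$ over $M_y(C)$ and also minimizes $\mu(G_n)$ over $M_y(D)$.

Let $\mu\in M_y(\Omega)$ be a cluster point of $(\mu_n)$. For finitely supported $\nu\in M_y(C)$,
$$\mu_n(k)\ge\nu(k)-\big(\nu(\psi_u)-\min\psi_u\big)/n.$$
By density, $\mu$ maximizes the integral of $k$ over $M_y(C)$. In the same way, it maximizes the integral of $k'$ over $M_y(D)$. If $k=0$, then $\mu_n(\psi_u)\le\psi_u(y)$, and lower semicontinuity gives $\mu(\psi_u)\le\psi_u(y)$. Likewise, $\mu(g_1)\le g_1(y)$ if $k'=0$.

Suppose that $y$ is interior to a segment of $C$ with an endpoint outside $\Omega$. Choose $k\ge0$ vanishing on $\Omega$ and positive at that endpoint. Then $\mu(k)=0$ is not maximal, a contradiction. The same argument applies to $D$, and (a) follows.

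Put $\hat k:=\max\{\nu(k):\nu\in M_y(\Omega)\}$. Since any two functions $k,k'$ have a common maximizer, $k\mapsto\hat k$ is additive on $\Gamma(Y)$. So a maximizer for a finite sum is a maximizer for each term. The nonempty compact sets
$$\{\nu\in M_y(\Omega):\nu(k)=\hat k,\ \nu(\psi_u)\le\psi_u(y)\},\qquad k\in\Gamma(Y),$$
thus have the finite intersection property. A common element is a greatest element $\mu_y$ of $M_y(\Omega)$. This proves (b).

Finally, $\nu(\psi_u)\le\mu_y(\psi_u)\le\psi_u(y)$ for all $\nu\in M_y(\Omega)$, so the convex function $\psi_u$ is also concave on $\Omega$. The same argument applies to $g_1$, and (c) follows. ∎
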